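\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage[margin=3.5cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{fact}{Fact}

\newcommand{\C}{\ensuremath{\mathsf{C}}}
\newcommand{\U}{\ensuremath{\mathsf{U}}}
\newcommand{\UU}{\ensuremath{\mathsf{U}^{+}}}
\newcommand{\RM}{\ensuremath{\mathsf{RM}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\void}{\mathsf{o}}
\newcommand{\val}[1]{\lVert #1\rVert}
\renewcommand{\phi}{\varphi}

\title{Two Conjunctions for Indicative Conditionals:\\
From Trivalent Probability to R-Mingle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper derives a relevance logic from the trivalent theory of indicative conditionals. In that theory, a conjunction can be more probable than one of its conjuncts. We add a second conjunction and disjunction, allowed everywhere except in antecedents. We assume that they obey the Fr\'echet bounds and the distributive lattice and De Morgan laws, and that the old conjunction and the conditional distribute over them. These assumptions leave the probabilities open, but we prove that they determine a single logic of uncertain inference, and we axiomatize it. Its valid schemata in negation, the two conjunctions and the two disjunctions are exactly those of R-mingle. Quasi-conjunction is the fusion of this logic, and in one model of the assumptions the second conjunction is McGee's. Conversely, quasi-conjunction is the only operation on the resulting propositions that obeys the laws of fusion. The logic \U\ of \'Egr\'e, Rossi and Sprenger is a fragment of the system, and so receives an equivalent semantics in terms of sequences of worlds and ordinary probability.
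\end{abstract}

\section{Introduction and Overview}\label{sec:intro}

Theories of the indicative conditional that accept Adams's Thesis, $p(A\to B)=p(B|A)$, agree about simple conditionals and divide over compounds. The \emph{trivalent} approach regards a conditional with a false antecedent as void and evaluates compounds by truth tables (de Finetti 1936; Cooper 1968). The \emph{sequence} approach evaluates a conditional at the first antecedent-world in a random sequence of worlds (van Fraassen 1976; Stalnaker and Jeffrey 1994). It gives conjunctions of simple conditionals the probabilities that McGee (1989) obtained from considerations about betting. The two approaches assign very different numbers to the same English sentences, and they are usually treated as competitors.

\'Egr\'e, Rossi and Sprenger (2022) develop the first approach into a theory of reasoning. From Cooper's tables they obtain a probability for every sentence, a logic \C\ of inference from certain premises, and a logic \U\ of inference from uncertain premises. Two problems remain. First, their conjunction, called quasi-conjunction, can be more probable than a conjunct. It therefore cannot stand in for a set of premises, and \U\ has to be defined by a search through the subsets of the premises. Second, the theory stands apart from modal semantics. The authors name the search for an equivalent modal semantics, or an embedding into one, as a way to extend it.

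We address both problems by asking what happens when the trivalent language is given a further conjunction that does entail its conjuncts, together with a dual disjunction. We keep the new connectives out of antecedents. We require that they obey the usual bounds on probability and the distributive lattice and De Morgan laws, and that the old connectives distribute over them. We assume no truth conditions for them, no independence principle, and not even additivity.

The main result is that \emph{all such extensions have the same logic of uncertain inference, and that its laws for negation, conjunction and disjunction are exactly those of the relevance logic R-mingle} (\RM). Relevance logicians have long distinguished an intensional conjunction, or fusion, from an extensional one. Quasi-conjunction turns out to be the first, and McGee's conjunction is a model of the second. So the competing approaches describe two connectives of one logic. In the other direction, \RM\ acquires an interpretation that uses only classical facts and classical credences: it is sound and complete for uncertain reasoning about ordinary conditionals.

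The paper has three parts. The first is semantic. Section~\ref{sec:basic} states the assumptions. Section~\ref{sec:tables} gives truth tables for both conjunctions and shows that quasi-conjunction is the only possible fusion in this semantics. Section~\ref{sec:prob} proves that every extension satisfying the assumptions respects the semantics. The second part concerns reasoning. Section~\ref{sec:U} contains the main theorems, and Section~\ref{sec:C} characterizes certain inference for the extension that agrees with McGee. In the third part, Section~\ref{sec:IE} explains the restriction on antecedents, Section~\ref{sec:comp} discusses earlier work, and Section~\ref{sec:ccl} concludes. Proofs are in Appendix~\ref{app}.

\section{Two Conjunctions: The Basic Idea}\label{sec:basic}

We first recall the trivalent framework, writing $1,0,-1$ for true, void and false. Fix a finite set of atoms, as large as the inference at hand requires. The language $\LL^\to$ is built from the atoms and $\top$ by $\neg$, $\wedge$ and $\to$. We call its members \emph{sentences} and denote them by $X,Y,Z$. We abbreviate
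\[
\bot:=\neg\top,\quad \void:=\bot\to\top,\quad
X\vee Y:=\neg(\neg X\wedge\neg Y),\quad X\supset Y:=\neg(X\wedge\neg Y).
\]
For real numbers $x$ and $y$, let $x\odot y$ be whichever has the greater absolute value, and $\min(x,y)$ in case of a tie. This operation is commutative, associative and monotone, and
\begin{equation}\label{eq:res}
x\odot(-y)\le 0\quad\text{if and only if}\quad x\le y.
\end{equation}
A \emph{world} $w\in W$ assigns one of the three values to each atom. Cooper's tables extend it to all sentences:
\begin{gather*}
w(\top)=1,\qquad w(\neg X)=-w(X),\qquad w(X\wedge Y)=w(X)\odot w(Y),\\
w(X\to Y)=w(Y)\ \text{ if } w(X)\ge 0,\qquad w(X\to Y)=0\ \text{ otherwise.}
\end{gather*}
Thus $\void$ is void everywhere. The letters $A,B$ stand for sentences that are nowhere void. For an atom $a$, the sentences $a\vee\bot$ and $\neg a\vee\bot$ are of this kind, and they say that $a$ is true and that $a$ is false. Hence every set of worlds is described by some $A$, and every function $W\to\{-1,0,1\}$ is the table of some $A\to B$. We will often specify a sentence by its table.

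A \emph{credence function} $c$ is a probability distribution on $W$. It gives $X$ the probability
\[
p_c(X)=\frac{c\{w: w(X)=1\}}{c\{w: w(X)\neq 0\}},
\]
with $p_c(X)=1$ if the denominator vanishes. The logic \C\ preserves probability one, or equivalently non-falsity. The logic \U\ allows us to infer $Y$ from $\Gamma$ when some finite $\Delta\subseteq\Gamma$ satisfies $p_c(\bigwedge\Delta)\le p_c(Y)$ for all $c$. Empty conjunctions are read as $\void$. Both logics have the same theorems, namely the sentences that are false at no world.

Now consider ``if the die shows six, Ann will pay, and if it does not, Ben will pay''. Suppose that Ben will pay in any case and Ann in none. The quasi-conjunction has probability $5/6$, although its first conjunct has probability $0$. This measures how often the sentence is borne out by events. It does not measure our confidence in both conditionals, and for that we need another connective.

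So let $\LL^+$ be the closure of $\LL^\to$ under $\neg$, $\wedge$, two new binary connectives $\sqcap$ and $\sqcup$, and the formation of $X\to\phi$ for $X\in\LL^\to$. We call its members \emph{formulas} and denote them by $\phi,\psi,\chi$. The abbreviations above carry over. Let $\approx$ be the least equivalence relation on formulas that is respected by these operations and includes the following:
\begin{enumerate}
\item[(a)] $X\approx Y$, whenever $X$ and $Y$ have the same table;
\item[(b)] the laws of distributive lattices for $\sqcap$ and $\sqcup$;
\item[(c)] $\neg(\phi\sqcap\psi)\approx\neg\phi\sqcup\neg\psi$ and $\neg(\phi\sqcup\psi)\approx\neg\phi\sqcap\neg\psi$;
\item[(d)] for $*\in\{\sqcap,\sqcup\}$, the distribution laws
\begin{align*}
\chi\wedge(\phi*\psi)&\approx(\chi\wedge\phi)*(\chi\wedge\psi),\\
(\phi*\psi)\wedge\chi&\approx(\phi\wedge\chi)*(\psi\wedge\chi),\\
X\to(\phi*\psi)&\approx(X\to\phi)*(X\to\psi).
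\end{align*}
\end{enumerate}

\begin{definition}[Extension]\label{def:ext}
An \emph{extension} of $p_c$ is a function $q:\LL^+\to[0,1]$ that agrees with $p_c$ on sentences, gives $\approx$-equivalent formulas the same value, and obeys the Fr\'echet bounds
\[
q(\phi)+q(\psi)-1\le q(\phi\sqcap\psi)\le q(\phi)\le q(\phi\sqcup\psi)\le q(\phi)+q(\psi).
\]
It is \emph{additive} if moreover $q(\phi\sqcap\psi)+q(\phi\sqcup\psi)=q(\phi)+q(\psi)$.
\end{definition}

The bounds and the laws (b) and (c) are part of classical probability. The substantive assumption is (d). It says that the old connectives act on a new compound by acting on its parts.

\section{Truth Tables for Postponed Bets}\label{sec:tables}

On de Finetti's reading, a bet on a void sentence is called off. Suppose instead that it is carried over to a new trial, and so on until it is won or lost. Then a bet has an outcome and a time of settlement. We record both in a single number: $1/n$ for ``won at trial $n$'', $-1/n$ for ``lost at trial $n$'', and $0$ for ``never settled''. Let $V$ be the set of these values.

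A \emph{run} is a sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ in which each entry is a world or a blank. We write $\sigma|X$ for the result of replacing by blanks all entries at which $X$ is false.

\begin{definition}[Value at a Run]
If $X$ is an atom or $\top$, then
\begin{equation}\label{eq:first}
\val{X}_\sigma=\sigma_n(X)/n\quad\text{for the least $n$ such that $\sigma_n\in W$ and $\sigma_n(X)\ne0$,}
\end{equation}
and $\val{X}_\sigma=0$ if there is no such $n$. Further,
\begin{align*}
\val{\neg\phi}_\sigma&=-\val{\phi}_\sigma, &
\val{\phi\sqcap\psi}_\sigma&=\min(\val{\phi}_\sigma,\val{\psi}_\sigma),\\
\val{\phi\wedge\psi}_\sigma&=\val{\phi}_\sigma\odot\val{\psi}_\sigma, &
\val{\phi\sqcup\psi}_\sigma&=\max(\val{\phi}_\sigma,\val{\psi}_\sigma),\\
\val{X\to\phi}_\sigma&=\val{\phi}_{\sigma|X}.
\end{align*}
A formula \emph{holds} at $\sigma$ if its value is at least $0$, and \emph{fails} otherwise.
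\end{definition}

The two conjunctions are now two ways of combining bets. A bet on $\phi\wedge\psi$ is decided by whichever component is settled first, and is lost if the components are settled together with opposite outcomes. A bet on $\phi\sqcap\psi$ is lost as soon as one component is lost, and won when both have been won. The clause for the conditional is adapted from the path semantics of Goldstein and Santorio (2021) and Santorio (2022). We keep the blanks in place so that times of settlement remain comparable.

\begin{proposition}[Agreement with Cooper's Tables]\label{prop:agree}
Rule \eqref{eq:first} gives the value of every sentence of $\LL^\to$. Moreover, $\approx$-equivalent formulas have the same value at every run, and every formula is $\approx$-equivalent to a combination of sentences by $\sqcap$ and $\sqcup$.
\end{proposition}

It follows that whether a formula holds at a run depends only on the order in which worlds first occur in it. We may thus concentrate on \emph{lists}, that is, finite sequences of distinct worlds, padded with blanks. An \emph{ordering} of $S\subseteq W$ is a list of all the members of $S$.

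Our choice of connectives leaves nothing out. Call a function $f$ from lists to $V$ a \emph{bet} if it is $0$ at the empty list and satisfies the following condition. When a list $\tau$ of length $n$ extends $\tau^-$ by one entry, $f(\tau)=f(\tau^-)$ if $f(\tau^-)\neq0$, and $f(\tau)\in\{0,\pm1/n\}$ otherwise. In other words, a bet is any rule for declaring a final outcome on the basis of the worlds seen so far.

\begin{proposition}[Expressive Completeness]\label{prop:bets}
The bets are exactly the functions $\tau\mapsto\val{\phi}_\tau$ with $\phi\in\LL^+$.
\end{proposition}

Bets, their pointwise order and their negation are defined without reference to quasi-conjunction. We can therefore ask which operations on bets behave like fusion in the relevance logic $\mathsf R$. Fusion is commutative and associative, a proposition entails its fusion with itself, and the implication defined from fusion and negation expresses entailment.

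\begin{theorem}[Uniqueness of Fusion]\label{thm:fusion}
Let $\circ$ be a commutative and associative operation on bets. Suppose that for all bets $f$ and $g$ we have $f\le f\circ f$, and that $-(f\circ -g)$ is nowhere negative if and only if $f\le g$. Then $(f\circ g)(\tau)=f(\tau)\odot g(\tau)$ for all bets $f,g$ and all lists $\tau$.
\end{theorem}

So a theorist who starts from bets on sequences and looks for a fusion arrives at quasi-conjunction. The next section goes in the opposite direction.

\section{Probability for the Extended Language}\label{sec:prob}

Draw the entries of a run independently according to $c$, and let $P_c(\phi)$ be the probability that $\phi$ holds at it. If $X$ is non-void with positive credence, then the first world that settles $X$ makes it true with probability $p_c(X)$. Otherwise $X$ is almost surely never settled, and $P_c(X)=1$. Hence $P_c(X)=p_c(X)$ for every sentence, however deeply nested. The non-classical probability of the trivalent theory is the ordinary probability of holding at a run.

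By Proposition~\ref{prop:agree}, $P_c$ is an additive extension of $p_c$. We call it the \emph{sampling extension}. If $A$ and $A'$ have positive credence, conditioning on the first world at which one of them is true shows that $P_c((A\to B)\sqcap(A'\to B'))$ equals
\[
\frac{c(ABA'B')+c(AB\overline{A'})\,c(B'|A')+c(\overline{A}A'B')\,c(B|A)}{c(A\vee A')},
\]
where juxtaposition and the bar denote Boolean conjunction and negation. This is McGee's (1989) formula.

Runs might seem to be just one way of satisfying Definition~\ref{def:ext}. In fact every extension respects them.

\begin{theorem}[Representation of Extensions]\label{thm:rep}
Let $S$ be the set of worlds with positive credence under $c$, and let $[\phi]$ be the set of orderings of $S$ at which $\phi$ holds.
\begin{enumerate}
\item[(1)] If $q$ is an extension of $p_c$ and $[\phi]\subseteq[\psi]$, then $q(\phi)\le q(\psi)$.
\item[(2)] The additive extensions of $p_c$ are exactly the functions $\phi\mapsto\mu[\phi]$, where $\mu$ is a probability distribution on the orderings of $S$ such that, whenever $w\in E\subseteq S$, the world $w$ precedes the rest of $E$ with probability $c(w)/c(E)$.
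\end{enumerate}
\end{theorem}

The proof starts from the observation that (d) offers two ways of expanding $(X\sqcap Y)\wedge(X\sqcup Y)$. They can agree only if $X\wedge Y$ lies between $X\sqcap Y$ and $X\sqcup Y$. Together with the trivalent probabilities $0$ and $1$, this constraint is enough to produce an ordering of the worlds.

The numbers themselves are not determined. With four worlds, we can take a little weight from each of the orderings $1243$ and $2134$ and add it to $1234$ and $2143$. This leaves the condition in (2) intact, as is familiar from the theory of random choice (Fishburn 1998). So there are extensions other than $P_c$.

\section{Uncertain Inference}\label{sec:U}

The logic \RM\ is $\mathsf R$ with the mingle axiom $\phi\supset(\phi\supset\phi)$ (Anderson and Belnap 1975). We write its implication as $\supset$ and its extensional connectives as $\sqcap$ and $\sqcup$. Its fusion $\wedge$ is governed by the definitional axiom $\phi\wedge\psi\equiv\neg(\phi\supset\neg\psi)$, where an axiom $\phi\equiv\psi$ stands for the pair $\phi\supset\psi$ and $\psi\supset\phi$. The rules are Modus Ponens for $\supset$ and Adjunction for $\sqcap$. By a \emph{schema} we mean an expression built from variables by $\neg,\wedge,\sqcap,\sqcup$. We use one known result.

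\begin{fact}[Completeness for the Sugihara Matrix]
A schema is derivable in \RM\ from finitely many schemata if and only if every assignment of integers to the variables that makes the premises non-negative makes the conclusion non-negative. Here $\neg,\wedge,\sqcap,\sqcup$ are read as $-,\odot,\min,\max$.
\end{fact}

The result is due to Meyer and Dunn; see Dunn (1970) and, for derivability from premises, Blok and Dziobiak (1986) and Avron (2016). Only the signs of the assigned numbers and the order of their absolute values matter. So the integers can be replaced by $V$.

\begin{definition}[The Calculus \UU]
The calculus \UU\ has the axioms and the two rules of \RM, for all formulas of $\LL^+$, and the following further axioms:
\begin{enumerate}
\item[(A1)] every sentence of $\LL^\to$ that is false at no world;
\item[(A2)] $X\to\neg\phi\;\equiv\;\neg(X\to\phi)$;
\item[(A3)] $X\to(\phi*\psi)\;\equiv\;(X\to\phi)*(X\to\psi)$, for $*\in\{\wedge,\sqcap,\sqcup\}$;
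\item[(A4)] $X\to(Y\to\phi)\;\equiv\;(X\wedge Y)\to\phi$.
\end{enumerate}
\end{definition}

Axiom (A1) plays the role that the classical tautologies play in modal logic, and (A4) is Import-Export. The next two theorems are the main results of the paper.

\begin{theorem}[Equivalent Characterizations of Uncertain Inference]\label{thm:main}
For each credence function $c$, choose any extension $q_c$ of $p_c$. For finite $\Gamma\subseteq\LL^+$ and $\phi\in\LL^+$, the following are equivalent:
\begin{enumerate}
\item[(1)] $q_c(\bigsqcap\Gamma)\le q_c(\phi)$ for all $c$.
\item[(2)] $1-q_c(\phi)\le\sum_{\gamma\in\Gamma}(1-q_c(\gamma))$ for all $c$.
\item[(3)] For some $\delta>0$, no $q_c$ gives all premises values above $1-\delta$ and gives $\phi$ a value below $\delta$.
\item[(4)] $\phi$ holds at every run at which all members of $\Gamma$ hold.
\item[(5)] $\phi$ is derivable from $\Gamma$ in \UU.
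\end{enumerate}
\end{theorem}

Conditions (4) and (5) do not mention the $q_c$. So all extensions have the same logic, whatever they say about the numbers. The choice of a criterion of validity does not matter either. Condition (1) compares the conclusion with the conjunction of all the premises, with no search through subsets. Condition (2) is Adams's criterion. Condition (3) only forbids passing from near certainty to near impossibility.

\begin{theorem}[Probabilistic Completeness of \RM]\label{thm:RM}
Choose extensions $q_c$ as before. Consider an inference with finitely many premises between schemata in $x_1,\dots,x_n$, and let $a_1,b_1,\dots,a_n,b_n$ be distinct atoms.
\begin{enumerate}
\item[(1)] If it is derivable in \RM, then all its instances in $\LL^+$ satisfy the conditions of Theorem~\ref{thm:main}.
\item[(2)] If it is not, replace each $x_i$ by $a_i\to b_i$. Then for every $\delta>0$ there is a credence function $c$, concentrated on worlds where no atom is void, such that $q_c$ gives all premises values above $1-\delta$ and the conclusion a value below $\delta$.
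\end{enumerate}
\end{theorem}

Every inference that \RM\ rejects thus has a counterexample made of simple conditionals about two-valued facts. Take the paradox of implication that leads from $\psi$ to $\phi\supset\psi$. Let $\phi$ be $\top$ and let $\psi$ be $A\to B$. The conclusion has the table of $A\wedge B$, which may be improbable while $A\to B$ is certain.

\begin{table}[htb]
\centering\small
\begin{tabular}{l|l|c|c}
Principle & Form & $\wedge,\vee$ & $\sqcap,\sqcup$\\ \hline
Adjunction & from $\phi$, $\psi$ infer ($\phi$ and $\psi$) & yes & yes\\
Simplification & from ($\phi$ and $\psi$) infer $\phi$ & no & yes\\
Addition & from $\phi$ infer ($\phi$ or $\psi$) & no & yes\\
Disjunctive Syllogism & from ($\phi$ or $\psi$), $\neg\phi$ infer $\psi$ & yes & no\\
Conditional Excluded Middle & $(X\to\phi)$ or $(X\to\neg\phi)$ & yes & yes
\end{tabular}
\caption{\small Validity in \UU\ for the two readings of ``and'' and ``or''.}\label{tab:two}
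\end{table}

Table~\ref{tab:two} compares the two pairs of connectives. The three failures are witnessed, from top to bottom, by the values $(-\tfrac12,1)$, $(\tfrac12,-1)$ and $(0,-1)$ for $(\phi,\psi)$. The pattern is the one by which Anderson and Belnap distinguish intensional from extensional connectives. The loss of Simplification and Addition in the trivalent theory is thus explained: its ``and'' and ``or'' are the intensional ones.

\begin{corollary}[Characterizations of \U]\label{cor:U}
For finite $\Gamma\subseteq\LL^\to$ and $Y\in\LL^\to$, the following are equivalent:
\begin{enumerate}
\item[(1)] $Y$ follows from $\Gamma$ in \U.
\item[(2)] $Y$ holds at every run at which all members of $\Gamma$ hold.
\item[(3)] $Y$ can be derived from $\Gamma$ and the theorems of \C\ by Modus Ponens for $\supset$.
\end{enumerate}
\end{corollary}

So \UU\ is a conservative extension of \U. Since also $P_c=p_c$ on sentences, runs provide a modal semantics that is equivalent to the trivalent one for both probability and uncertain inference.

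\section{Certain Inference}\label{sec:C}

The logic \C\ has Conditional Proof, so it is generated from its theorems by Modus Ponens for $\to$. By Corollary~\ref{cor:U}, the logics \C\ and \U\ differ only in which conditional may be detached. In McGee's (1985) election example, consider the list in which first Reagan wins, then Carter, then Anderson. ``A Republican wins'' has value $1$. ``If a Republican wins, then if Reagan does not, Anderson does'' has value $1/3$. ``If Reagan does not win, Anderson does'' has value $-1/2$. With $\supset$ as its main connective, the major premise would have had value $-1$.

For the sampling extension, certain inference can be recovered from uncertain inference in two ways. One uses substitutions. The other uses an epistemic ``must'' in the style of path semantics. Let $\val{\Box\phi}_\sigma$ be $\val{\top}_\sigma$ if $\phi$ holds at every ordering of the worlds occurring in $\sigma$, and $\val{\bot}_\sigma$ otherwise.

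\begin{proposition}[Characterizations of Certain Inference]\label{prop:C}
For finite $\Gamma\subseteq\LL^+$ and $\phi\in\LL^+$, the following are equivalent:
\begin{enumerate}
\item[(1)] For all $c$: if $P_c(\gamma)=1$ for all $\gamma\in\Gamma$, then $P_c(\phi)=1$.
\item[(2)] Every substitution of sentences for atoms that turns all members of $\Gamma$ into theorems of \UU\ also turns $\phi$ into a theorem.
\item[(3)] $\phi$ holds at every run at which $\Box\gamma$ holds for all $\gamma\in\Gamma$.
\end{enumerate}
\end{proposition}

The uncertain inferences are therefore the derivable rules of \UU, and the certain inferences are the rules admissible under substitution of sentences. Or-to-If and nested Modus Ponens for $\to$ are admissible in this sense without being derivable.

\section{Import-Export and Complex Antecedents}\label{sec:IE}

Antecedents in $\LL^+$ may contain nested conditionals, but they may not contain $\sqcap$ or $\sqcup$. Mandelkern (2021) has shown that Import-Export is in tension with the Law of Identity. A version of this tension arises if we lift the restriction.

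\begin{proposition}[Failure of Identity for Unrestricted Antecedents]\label{prop:IE}
Admit all formulas as antecedents. Extend $\approx$ to a congruence for all connectives that satisfies (a)--(d), with arbitrary antecedents in (d), as well as $\phi\to(\psi\to\chi)\approx(\phi\sqcap\psi)\to\chi$. If $q$ satisfies Definition~\ref{def:ext} for this language and $0<p_c(A)<1$ for some nowhere void sentence $A$, then $q(\theta\to\theta)=0$ for some formula $\theta$.
\end{proposition}

Under our other assumptions, then, unrestricted antecedents would cost either Import-Export for the new conjunction or the Law of Identity.

\section{Comparisons}\label{sec:comp}

The three-valued table for quasi-conjunction goes back to Soboci\'nski (1952), and Parks (1972) proved that his logic has the same theorems as the implication-negation fragment of \RM. Greati, Marcelino and Rivieccio (2024) suggest reading Cooper's conjunction as a multiplicative connective. These links concern three values and the preservation of non-falsity, which is certain inference. They do not extend as they stand to uncertain inference, since no finite matrix characterizes Adams's logic (McGee 1981). Theorem~\ref{thm:RM} concerns uncertain inference and reaches all of \RM, including its consequence relation and its extensional connectives.

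Testing probabilistic entailment by quasi-conjunctions of subsets of the premises is due to Adams (1975), who later treated disjunctions of conditionals (Adams 1986). See also Dubois and Prade (1994), Gilio and Sanfilippo (2013) and, for Adams's criterion in the full trivalent language, \'Egr\'e, Rossi and Sprenger (forthcoming). In relevance logic, Avron (1987) proved that an extensional disjunction of intensional formulas is a theorem of \RM\ just in case the intensional disjunction of some of them is. Colacito, Galatos and Metcalfe (2020) generalize this theorem of alternatives. Our Lemma~\ref{lem:alt} is a common form of Adams's and Avron's results, and we claim no novelty for it. The rapidly decreasing credences in the proof of Theorem~\ref{thm:main} are also Adams's device.

Independent sampling comes from van Fraassen (1976), and orderings of worlds are the atoms of the Boolean algebras of conditionals of Flaminio, Godo and Hosni (2020). Tyszkiewicz, Ramer and Hoffmann (2001) place trivalent and sequence conditionals within one temporal calculus. Gilio, Over, Pfeifer and Sanfilippo (2023) compare the two kinds of compound and argue for McGee's kind. These works construct particular models. Theorems~\ref{thm:rep} and~\ref{thm:main} apply to every model of Definition~\ref{def:ext}. To our knowledge, the identification of their common logic with \RM\ is new.

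On the algebraic side, Aguzzoli, Boffa, Ciucci and Gerla (2018) represent finite algebras of a logic close to \RM\ on forests, and our bets form an algebra of that kind. The first step in the proof of Theorem~\ref{thm:fusion} is the known fact that a De Morgan monoid whose unit is its own negation is idempotent (see Moraschini, Raftery and Wannenburg 2019). Finally, van Fraassen (1983) develops a notion of probability to fit relevance logic. Here the credences are classical, and the relevance logic is derived.

\section{Conclusions}\label{sec:ccl}

We have extended the trivalent theory by a conjunction and a disjunction that obey the classical bounds, under the assumptions of Definition~\ref{def:ext}. The results are as follows.
\begin{description}
\item[Truth Conditions] Both conjunctions are truth functions of the outcome of a bet and its time of settlement. The language expresses all bets, and quasi-conjunction is their only fusion (Proposition~\ref{prop:bets}, Theorem~\ref{thm:fusion}).
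\item[Probability] Every extension respects this semantics, and the additive ones are distributions over orderings of worlds. One of them yields McGee's formula (Section~\ref{sec:prob}).
\item[Uncertain Inference] For finite sets of premises, all extensions have the logic \UU. It extends \U\ conservatively, and its valid schemata are those of \RM\ (Theorems~\ref{thm:main} and~\ref{thm:RM}, Corollary~\ref{cor:U}).
\item[Certain Inference] For the sampling extension, preservation of certainty is admissibility in \UU\ under substitution of sentences (Proposition~\ref{prop:C}).
\end{description}
Several questions remain. We have not axiomatized the language with $\Box$, and we have not treated counterfactuals. Whether speakers use both conjunctions, and what makes them choose one, is an empirical matter. Sentences like the one about the die, which has probability $5/6$ on one reading and $0$ on the other, offer a direct test.

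\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Adams, E. W. (1975). \emph{The Logic of Conditionals}. Dordrecht: Reidel.
\item Adams, E. W. (1986). On the logic of high probability. \emph{Journal of Philosophical Logic} 15, 255--279.
\item Aguzzoli, S., S. Boffa, D. Ciucci and B. Gerla (2018). Finite IUML-algebras, finite forests and orthopairs. \emph{Fundamenta Informaticae} 163, 139--163.
\item Anderson, A. R. and N. D. Belnap (1975). \emph{Entailment}, vol.~1. Princeton University Press.
\item Avron, A. (1987). A constructive analysis of RM. \emph{Journal of Symbolic Logic} 52, 939--951.
\item Avron, A. (2016). RM and its nice properties. In K. Bimb\'o (ed.), \emph{J. Michael Dunn on Information Based Logics}. Springer.
\item Blok, W. J. and W. Dziobiak (1986). On the lattice of quasivarieties of Sugihara algebras. \emph{Studia Logica} 45, 275--280.
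\item Colacito, A., N. Galatos and G. Metcalfe (2020). Theorems of alternatives for substructural logics. arXiv:2002.11419.
\item Cooper, W. S. (1968). The propositional logic of ordinary discourse. \emph{Inquiry} 11, 295--320.
\item de Finetti, B. (1936). La logique de la probabilit\'e. In \emph{Actes du congr\`es international de philosophie scientifique}. Paris: Hermann.
\item Dubois, D. and H. Prade (1994). Conditional objects as nonmonotonic consequence relationships. \emph{IEEE Transactions on Systems, Man, and Cybernetics} 24, 1724--1740.
\item Dunn, J. M. (1970). Algebraic completeness results for R-mingle and its extensions. \emph{Journal of Symbolic Logic} 35, 1--13.
\item \'Egr\'e, P., L. Rossi and J. Sprenger (2022). Certain and uncertain inference with indicative conditionals. arXiv:2207.08276.
\item \'Egr\'e, P., L. Rossi and J. Sprenger (forthcoming). Probability for trivalent conditionals.
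\item Fishburn, P. C. (1998). Stochastic utility. In \emph{Handbook of Utility Theory}, vol.~1. Kluwer.
\item Flaminio, T., L. Godo and H. Hosni (2020). Boolean algebras of conditionals, probability and logic. arXiv:2006.04673.
\item Gilio, A., D. Over, N. Pfeifer and G. Sanfilippo (2023). On trivalent logics, compound conditionals, and probabilistic deduction theorems. arXiv:2303.10268.
\item Gilio, A. and G. Sanfilippo (2013). Probabilistic entailment in the setting of coherence: the role of quasi conjunction and inclusion relation. arXiv:1301.0958.
\item Goldstein, S. and P. Santorio (2021). Probability for epistemic modalities. \emph{Philosophers' Imprint} 21 (33).
\item Greati, V., S. Marcelino and U. Rivieccio (2024). Axiomatizing the logic of ordinary discourse. arXiv:2405.03543.
\item Mandelkern, M. (2021). If $p$, then $p$! \emph{Journal of Philosophy} 118, 645--679.
\item McGee, V. (1981). Finite matrices and the logic of conditionals. \emph{Journal of Philosophical Logic} 10, 349--351.
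\item McGee, V. (1985). A counterexample to Modus Ponens. \emph{Journal of Philosophy} 82, 462--471.
\item McGee, V. (1989). Conditional probabilities and compounds of conditionals. \emph{Philosophical Review} 98, 485--541.
\item Moraschini, T., J. G. Raftery and J. J. Wannenburg (2019). Varieties of De Morgan monoids: minimality and irreducible algebras. \emph{Journal of Pure and Applied Algebra} 223, 2780--2803.
\item Parks, R. Z. (1972). A note on R-mingle and Soboci\'nski's three-valued logic. \emph{Notre Dame Journal of Formal Logic} 13, 227--228.
\item Santorio, P. (2022). Path semantics for indicative conditionals. \emph{Mind} 131, 59--98.
\item Soboci\'nski, B. (1952). Axiomatization of a partial system of three-value calculus of propositions. \emph{Journal of Computing Systems} 1, 23--55.
\item Stalnaker, R. and R. Jeffrey (1994). Conditionals as random variables. In E. Eells and B. Skyrms (eds.), \emph{Probability and Conditionals}. Cambridge University Press.
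\item Tyszkiewicz, J., A. Ramer and A. Hoffmann (2001). The temporal calculus of conditional objects and conditional events. Preprint.
\item van Fraassen, B. C. (1976). Probabilities of conditionals. In W. Harper and C. Hooker (eds.), \emph{Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science}, vol.~1. Dordrecht: Reidel.
\item van Fraassen, B. C. (1983). Gentlemen's wagers: relevant logic and probability. \emph{Philosophical Studies} 43, 47--61.
\end{list}}

\appendix
\section{Proofs of the Propositions and Theorems}\label{app}

A \emph{lattice combination} is a formula built from sentences by $\sqcap$ and $\sqcup$.

\begin{proof}[Proof of Proposition~\ref{prop:agree}]
We prove \eqref{eq:first} by induction on sentences, for all runs at once. Negation is immediate. The sentence $X\wedge Y$ is non-void at a world exactly when $X$ or $Y$ is. Let $n$ be the first position at which this happens; if there is none, all three values are $0$. If only one of $X,Y$ is non-void at $\sigma_n$, it has the greater absolute value at $\sigma$, and it determines the result both at $\sigma_n$ and at $\sigma$. If both are non-void, the minimum is taken in both places. Finally, $X\to Y$ is non-void exactly at the entries that survive in $\sigma|X$ and make $Y$ non-void, and there it agrees with $Y$.

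It follows that (a) preserves values. Laws (b) and (c) hold for $\min$, $\max$ and $-$. The first two laws in (d) hold because $\odot$ is monotone and $V$ is linearly ordered. The third holds by the clause for $\to$. Having the same value at all runs is respected by all the operations, so it includes $\approx$.

By (c) and (d), applying $\neg$, $\wedge$ or $X\to\cdot$ to lattice combinations yields a formula equivalent to a lattice combination. The last claim follows by induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bets}]
Every formula has value $0$ at the empty list. Let $\tau$ have length $n\ge1$. Put $t(x)=x$ if $|x|>1/n$, and $t(x)=0$ otherwise. If $\phi$ is a sentence, then \eqref{eq:first} gives $\val{\phi}_\tau\in\{0,\pm1,\dots,\pm1/n\}$ and $\val{\phi}_{\tau^-}=t(\val{\phi}_\tau)$. Since $t$ is monotone, both facts pass to lattice combinations, and so to all formulas. Hence every formula defines a bet.

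Conversely, let $f$ be a bet. For any lists $\sigma,\tau$ we find a sentence $X_{\sigma\tau}$ with
\[
\val{X_{\sigma\tau}}_\sigma\ge f(\sigma)\quad\text{and}\quad\val{X_{\sigma\tau}}_\tau\le f(\tau).
\]
Let $\rho$ be the longest common initial segment of the two lists, and let $k$ be its length.

\emph{Case 1:} $f(\rho)=\pm1/j$. Let $X_{\sigma\tau}$ have the sign of $f(\rho)$ at $\rho_j$ and be void elsewhere. Then both inequalities are equalities.

\emph{Case 2:} $f(\rho)=0$. Let $X_{\sigma\tau}$ be true at $\sigma_{k+1}$ and false at $\tau_{k+1}$, as far as these worlds exist, and void elsewhere. If $\sigma=\rho$, its value at $\sigma$ is $0=f(\sigma)$. Otherwise its value is $1/(k+1)\ge f(\sigma)$. The argument for $\tau$ is symmetric.

Now evaluate $\bigsqcup_\sigma\bigsqcap_\tau X_{\sigma\tau}$ at a list $\pi$. The disjunct with $\sigma=\pi$ has value at least $f(\pi)$. Every disjunct has value at most $f(\pi)$, by its conjunct with $\tau=\pi$. So this formula defines $f$.
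\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fusion}]
By Proposition~\ref{prop:bets}, the bets include the constant $0$ and are closed under $-$, $\min$ and $\max$. By hypothesis, $f\circ g\le0$ if and only if $f\le-g$. With associativity, this gives
\begin{equation}\label{eq:adj}
f\circ g\le h\iff f\circ g\circ(-h)\le0\iff f\le-(g\circ -h).
\end{equation}
Hence $\circ$ is monotone and distributes over $\max$. Taking $f=0$ shows that $0\circ g\le h$ if and only if $g\le h$. So $0\circ g=g$.

We have $f\circ-f\le0$, and therefore
\[
f\circ f\circ(-f)\le f\circ f\circ(-f)\circ(-f)\le0\circ0=0.
\]
Thus $f\circ f\le f$, and $\circ$ is idempotent. Fix $f$ and $g$, and put $h=f\circ g$. Monotonicity and idempotence yield $\min(f,g)\le h\le\max(f,g)$, and likewise for any other pair of bets.

Next, $f\circ h=h$, and $(-f)\circ h=(-f)\circ f\circ h\le h$. By \eqref{eq:adj}, both $f$ and $-f$ are at most $-(h\circ-h)$, which is at most $-\min(h,-h)=|h|$. The same holds for $g$. So at each list, $h$ lies between $f$ and $g$ and has absolute value at least that of either. Hence $h(\tau)=f(\tau)\odot g(\tau)$, except possibly when $f(\tau)=-g(\tau)\ne0$.

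In the remaining case, suppose by symmetry that $f(\tau)=-1/n$ and $g(\tau)=1/n$. Then $h(\tau)=\pm1/n$, and we must exclude the positive sign. Cutting $\tau$ down to its first $n$ entries changes none of these values, so assume it has length $n$. Let $k$ be the bet that is won at the first position $j\le n$ at which a list has a world other than $\tau_j$, and is never settled if there is no such position.

We claim that $g\le\max(-f,k)$. At a list that first departs from $\tau$ at position $j\le n$, we have $g\le1/j=k$. At a proper initial segment of $\tau$, we have $g=0=k$. At a list extending $\tau$, we have $g=-f$. It follows that
\[
h\le\max(f\circ-f,\;f\circ k)\le\max(0,\;f\circ k).
\]
Since $k(\tau)=0$, the case already settled gives $(f\circ k)(\tau)=-1/n$. So $h(\tau)\le0$.
\end{proof}

\begin{lemma}[Alternatives]\label{lem:alt}
Let $S\subseteq W$, and let $\mathcal X,\mathcal Y$ be finite sets of sentences. At least one of the following is the case:
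\begin{enumerate}
\item[(i)] At some list of worlds from $S$, all members of $\mathcal X$ hold and all members of $\mathcal Y$ fail.
\item[(ii)] There are $\mathcal X'\subseteq\mathcal X$ and a nonempty $\mathcal Y'\subseteq\mathcal Y$ with $w(\bigwedge\mathcal X')\le w(\bigvee\mathcal Y')$ for all $w\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a longest list $\tau$ from $S$ at which no member of $\mathcal X$ is negative and no member of $\mathcal Y$ is positive. The empty list has this property, so $\tau$ exists. Let $\mathcal X'$ and $\mathcal Y'$ consist of the members with value $0$ at $\tau$. If $\mathcal Y'$ is empty, we have (i).

Otherwise, suppose that $w(\bigwedge\mathcal X')>w(\bigvee\mathcal Y')$ for some $w\in S$. Then the left side is at least $0$, the right side is at most $0$, and one of them is nonzero. So no member of $\mathcal X'$ is false at $w$, no member of $\mathcal Y'$ is true at $w$, and some member of $\mathcal X'\cup\mathcal Y'$ is non-void at $w$. The last fact shows that $w$ is not on $\tau$. The first two show that appending $w$ gives a longer list with the same property. This is a contradiction, so (ii) holds.
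\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
The $\approx$-classes form a distributive lattice $\mathbf D$, which is generated by the finitely many classes of sentences. We identify sentences that have the same table. Any extension $q$ is well defined and monotone on $\mathbf D$.

\emph{Step 1: quasi-conjunction lies between $\sqcap$ and $\sqcup$.} Put $Z=X\wedge Y$, and expand $(X\sqcap Y)\wedge(X\sqcup Y)$ by (d) and (a). Starting with the left argument gives
\[
(X\sqcup Z)\sqcap(Z\sqcup Y)\;\approx\;Z\sqcup(X\sqcap Y).
\]
Starting with the right argument gives
\[
(X\sqcap Z)\sqcup(Z\sqcap Y)\;\approx\;Z\sqcap(X\sqcup Y).
\]
In $\mathbf D$ the first result lies above $Z$ and the second below it, so both equal $Z$. Thus $X\sqcap Y\le X\wedge Y\le X\sqcup Y$. By (c), negation reverses the order of $\mathbf D$. Applying it to $\neg X\sqcap\neg Y\le\neg X\wedge\neg Y$ gives $X\vee Y\le X\sqcup Y$.

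\emph{Step 2: homomorphisms come from orderings.} Let $\alpha$ be the $\sqcap$-conjunction of all sentences of probability $1$, and let $\beta$ be the $\sqcup$-disjunction of all sentences of probability $0$. Let $h:\mathbf D\to\{0,1\}$ be a lattice homomorphism with $h(\alpha)=1$ and $h(\beta)=0$. We show that, for some ordering of $S$, $h$ gives the value $1$ to exactly the formulas that hold there.

Let $\mathcal X$ and $\mathcal Y$ be the sets of sentences that $h$ sends to $1$ and to $0$. Then $\mathcal X$ contains all sentences of probability $1$, including $\void$, and $\mathcal Y$ contains all sentences of probability $0$. By Step 1, $\mathcal X$ is closed under $\wedge$ and $\mathcal Y$ is closed under $\vee$.

Suppose that alternative (ii) of Lemma~\ref{lem:alt} holds. Then there are $X\in\mathcal X$ and $Y\in\mathcal Y$ with $w(X)\le w(Y)$ throughout $S$. Since $Y\vee\neg Y$ has probability $1$, it is not in $\mathcal Y$. So $\neg Y\in\mathcal X$, and hence $X\wedge\neg Y\in\mathcal X$. By \eqref{eq:res}, this sentence is true nowhere in $S$. But $p_c(Y)\ne1$, so $Y$ is false somewhere in $S$, and there $X\wedge\neg Y$ is non-void. Hence $p_c(X\wedge\neg Y)=0$, a contradiction.

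So alternative (i) holds, for some list $\tau$. For each $w\in S$, the sentence that is false at $w$ and void elsewhere has probability $0$. It therefore fails at $\tau$, so $w$ is on $\tau$. Thus $\tau$ is an ordering of $S$. Holding at $\tau$ defines a homomorphism on $\mathbf D$ that agrees with $h$ on the generators, and so everywhere.

\emph{Step 3: part (1).} Suppose that $[\phi]\subseteq[\psi]$. Then $\phi\sqcap\alpha\le\psi\sqcup\beta$ in $\mathbf D$. For otherwise, since $\mathbf D$ is distributive, some homomorphism sends the left side to $1$ and the right side to $0$, and Step 2 gives an ordering in $[\phi]\setminus[\psi]$. The Fr\'echet bounds give $q(\alpha)=1$ and $q(\beta)=0$, and then
\[
q(\phi)\le q(\phi\sqcap\alpha)\le q(\psi\sqcup\beta)\le q(\psi).
\]

\emph{Step 4: part (2).} For $w\in E\subseteq S$, let $F_{w,E}$ be true at $w$, false on the rest of $E$, and void elsewhere. It has probability $c(w)/c(E)$, and it holds at an ordering of $S$ exactly when $w$ precedes the rest of $E$. For an ordering $\tau$ of length $m$, write $F_i$ for $F_{\tau_i,\{\tau_i,\dots,\tau_m\}}$. Then
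\begin{equation}\label{eq:single}
\Bigl[\,\bigsqcap_{i\le m}F_i\Bigr]=\{\tau\},\qquad
\Bigl[\,\bigsqcup_{i\le m}\neg F_i\Bigr]=[\top]\setminus\{\tau\}.
\end{equation}
Since also $[\bot]=\emptyset$, every set of orderings has the form $[\phi]$. By part (1), $\mu[\phi]:=q(\phi)$ is well defined. If $q$ is additive, then $\mu$ is a probability distribution, and the sentences $F_{w,E}$ give the stated condition.

Conversely, let $\mu$ satisfy the condition. Then $\phi\mapsto\mu[\phi]$ is additive, obeys the bounds, and respects $\approx$ by Proposition~\ref{prop:agree}. Given $X$, let $E$ be the set of worlds in $S$ at which $X$ is non-void. If $E$ is empty, then $\mu[X]=1=p_c(X)$. Otherwise $\mu[X]$ is the sum of $c(w)/c(E)$ over the $w\in E$ at which $X$ is true, which is again $p_c(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1)$\Rightarrow$(2): Iterate the lower Fr\'echet bound.

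(2)$\Rightarrow$(3): Take $\delta=1/(|\Gamma|+1)$.

(3)$\Rightarrow$(4): Suppose that $\Gamma$ holds and $\phi$ fails at some run. The same is then true at its list $\tau$ of first occurrences. This list has length $m\ge1$, since nothing fails at the empty list. For $0<\epsilon<1$, let $c$ be concentrated on the worlds of $\tau$, with $c(\tau_i)$ proportional to $\epsilon^i$. The sentences in \eqref{eq:single} satisfy $p_c(F_i)\ge1-\epsilon$ and $p_c(\neg F_i)\le\epsilon$. By Theorem~\ref{thm:rep}(1) and the bounds, for all $\gamma\in\Gamma$,
\[
q_c(\gamma)\ge q_c\Bigl(\bigsqcap_iF_i\Bigr)\ge1-m\epsilon,\qquad
q_c(\phi)\le q_c\Bigl(\bigsqcup_i\neg F_i\Bigr)\le m\epsilon.
\]
As $\epsilon$ is arbitrary, (3) fails.

(4)$\Rightarrow$(1): This follows from Theorem~\ref{thm:rep}(1).

(5)$\Rightarrow$(4): At each run, $\neg,\wedge,\sqcap,\sqcup$ are the Sugihara operations. So the axioms of \RM\ hold, and its rules preserve holding. Axiom (A1) holds by \eqref{eq:first}. In (A2)--(A4) the two sides have the same value, which suffices by \eqref{eq:res}. For (A4), note that $(\sigma|X)|Y=\sigma|(X\wedge Y)$, because $X\wedge Y$ is false at a world exactly when $X$ or $Y$ is.

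(4)$\Rightarrow$(5): By the Fact, \UU\ derives every instance of an inference valid in the Sugihara matrix. Write $\psi\sim\chi$ if both $\psi\supset\chi$ and $\chi\supset\psi$ are theorems of \UU. By \eqref{eq:res} and the Fact, $\sim$ is an equivalence relation that is respected by $\neg,\wedge,\sqcap,\sqcup$ and includes all instances of identities of the matrix. In particular, the formulas that are $\sim$-equivalent to lattice combinations are closed under these four connectives.

We show by induction on $\psi$ that $\psi$ and all formulas $X\to\psi$ are of this kind. If $\psi$ is a sentence, there is nothing to prove. If its main connective is one of the four, use (A2) or (A3), the induction hypothesis and the closure just noted. If $\psi$ is $Y\to\chi$, the hypothesis for $\chi$ covers $\psi$ itself, and by (A4) it covers $X\to\psi$.

So there are finite sets of sentences $\mathcal X_i$ and $\mathcal Y_j$ with
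\[
\bigsqcap\Gamma\;\sim\;\bigsqcup_i\bigsqcap\mathcal X_i,\qquad
\phi\;\sim\;\bigsqcap_j\bigsqcup\mathcal Y_j.
\]
By (4) and soundness, alternative (i) of Lemma~\ref{lem:alt} is false for each pair $\mathcal X_i,\mathcal Y_j$, with $S=W$. Alternative (ii) and \eqref{eq:res} therefore give instances of (A1) of the form
\[
T_{ij}=\bigwedge\mathcal X'_{ij}\supset\bigvee\mathcal Y'_{ij},\qquad
\mathcal X'_{ij}\subseteq\mathcal X_i,\quad\emptyset\ne\mathcal Y'_{ij}\subseteq\mathcal Y_j.
\]
Consider the inference from $\bigsqcup_i\bigsqcap\mathcal X_i$, the axiom $\void$ and all the $T_{ij}$ to $\bigsqcap_j\bigsqcup\mathcal Y_j$. Treat $\void$ and the members of the $\mathcal X_i$ and $\mathcal Y_j$ as variables. We check that it is valid in the matrix, using the fact that $\wedge$ and $\vee$ always return one of their arguments. If the premises are non-negative, then for some $i$ all members of $\mathcal X_i$ are non-negative. For each $j$, so is $\bigwedge\mathcal X'_{ij}$, hence $\bigvee\mathcal Y'_{ij}$, and hence some member of $\mathcal Y_j$. The inference is therefore derivable. Adjunction and Modus Ponens now give a derivation of $\phi$ from $\Gamma$.
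\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:RM}]
Part (1) holds because \UU\ contains \RM. For part (2), the Fact gives an assignment $e$ of values in $V$ that makes the premises non-negative and the conclusion negative. Define a run as follows. At $\sigma_k$, the atom $a_i$ is true if $|e(x_i)|=1/k$, the atom $b_i$ is true if $e(x_i)>0$, and in all other cases atoms are false. By \eqref{eq:first}, $\val{a_i\to b_i}_\sigma=e(x_i)$. So the premises hold at $\sigma$ and the conclusion fails. The proof of (3)$\Rightarrow$(4) above supplies the required credence functions, concentrated on the worlds of $\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:U}]
Assume (1), with witness $\Delta$. Wherever $\Gamma$ holds, so does $\bigwedge\Delta$. Theorem~\ref{thm:main}, applied to the single premise $\bigwedge\Delta$, gives (2). Also (3) implies (2), by the soundness of \UU.

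Assume (2). Lemma~\ref{lem:alt} gives $\Delta=\{X_1,\dots,X_k\}\subseteq\Gamma$ such that $\bigwedge\Delta\supset Y$ is false at no world. So $Y$ is derivable from $\bigwedge\Delta$ in \UU, and Theorem~\ref{thm:main} gives (1). Moreover, $X_1\supset(X_2\supset\dots(X_k\supset Y)\dots)$ has the same table as $\bigwedge\Delta\supset Y$, by the associativity of $\odot$. It is thus a theorem of \C, which gives (3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:C}]
Say that a nonempty $S\subseteq W$ \emph{supports} $\psi$ if $\psi$ holds at every ordering of $S$. Every list from $S$ extends to an ordering of $S$, and a lost bet stays lost. So $S$ supports $\psi$ if and only if $\psi$ holds at every run whose worlds lie in $S$.

Let $S$ be the set of worlds with positive credence under $c$. The first occurrences in a sampled run almost surely form an ordering of $S$, and each ordering has positive probability. Hence $P_c(\psi)=1$ if and only if $S$ supports $\psi$. So (1) says that every nonempty set supporting all members of $\Gamma$ supports $\phi$. Condition (3) says the same: at a run with a nonempty set $S$ of worlds, $\Box\gamma$ holds if and only if $S$ supports $\gamma$, and at the all-blank run everything holds.

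A substitution $s$ induces a map $r:W\to W$ by $r(w)(a)=w(s(a))$. Every map $W\to W$ arises in this way, because every table belongs to a sentence. Induction on $\psi$, starting from Proposition~\ref{prop:agree}, gives $\val{s(\psi)}_\sigma=\val{\psi}_{r\sigma}$, where $r$ is applied to each world of $\sigma$. By Theorem~\ref{thm:main}, $s(\psi)$ is a theorem if and only if $r(W)$ supports $\psi$. The sets $r(W)$ are exactly the nonempty sets of worlds. So (2) says the same as (1).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:IE}]
Put $Y=A\to\bot$, $Z=\neg A\to\bot$ and $\theta=Y\sqcup Z$. The tables give $Y\to\bot\approx Z$ and $Z\to\bot\approx Y$. By Import-Export and absorption,
\[
\theta\to Z\;\approx\;\theta\to(Y\to\bot)\;\approx\;(\theta\sqcap Y)\to\bot\;\approx\;Y\to\bot\;\approx\;Z.
\]
Symmetrically, $\theta\to Y\approx Y$. By (d), $\theta\to\theta\approx Y\sqcup Z$. Hence $q(\theta\to\theta)\le p_c(Y)+p_c(Z)=0$.
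\end{proof}

\end{document}
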